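# Streaming Spectral Clustering with Relative Error: The Memory Cost of Concept Drift

Claude

*Autonomous unpublished manuscript*

***Abstract*—Spectral clustering reads the clusters of a dataset from the bottom of the spectrum of a normalized Laplacian. In a stream this matrix is a moving target, because every new point changes the degrees of earlier points. We show that, for cosine similarity on nonnegative vectors of dimension $m$, one pass in any order suffices to approximate the true Laplacian within a factor $1\pm\varepsilon$. The resulting summary gives every eigenvalue to relative error, a spectral embedding whose accuracy depends on a ratio of eigenvalues rather than on their difference, and a constant-factor approximation of the $k$-way normalized cut for every $k$. The algorithm uses $\tilde O(m^2/\varepsilon^2)$ memory, with only polylogarithmic dependence on the length of the stream. If the final centroid can be forecast up to a factor $\Gamma$ per coordinate, the memory drops to $\tilde O(m\min\{m,\Gamma\}/\varepsilon^2)$. We prove that this is optimal in $m$, $\Gamma$ and $\varepsilon$ up to logarithmic factors, even for estimating the second eigenvalue.**

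## I. Introduction

Spectral clustering [18] joins every two data points by an edge weighted by their similarity, and embeds the points using the lowest eigenvectors of the normalized Laplacian of this graph. On a long stream, neither the edges nor the vertices of the graph can be stored. The question is how much of the batch method survives when the memory may depend on the dimension $m$ but hardly at all on the number $n$ of points.

Yoo, Huang and Kasiviswanathan [21] proposed a one-pass algorithm for this setting. They noticed that under cosine similarity the degree of a point is proportional to its inner product with the centroid of the data. Their algorithm freezes each degree on arrival, using the current centroid, and feeds the rescaled points to a matrix sketch [14]. Their analysis compares the result with an exact decomposition of the rescaled stream. Two obstacles separate this from a guarantee about the true Laplacian.

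The first is concept drift. The correct normalization of a point depends on the final centroid, which is revealed only after the point has been discarded.

The second is the type of error. Matrix sketches perturb eigenvalues additively, whereas good clusters correspond to eigenvalues near zero. Two orthogonal clusters joined by one intermediate point already have a second eigenvalue of order $1/n$. Comparing cuts at every scale requires a multiplicative approximation, as in spectral sparsification [19].

We remove both obstacles for nonnegative data, such as documents, histograms and counts. Informally, a stream has *drift* $\Gamma$ if a forecast given in advance (for example, the centroid of a buffered first batch) predicts each coordinate of the final centroid up to a factor $\Gamma$. Our algorithm has the following properties.

(a) It makes one pass, in any order, and achieves relative error $\varepsilon$ with respect to the true Laplacian. It needs no assumption on degrees, cluster sizes or the spectrum (Theorem 3.9).

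(b) It uses $\tilde O(m\min\{m,\Gamma\}/\varepsilon^2)$ memory. This is nearly linear in $m$ under bounded drift, and is $\tilde O(m^2/\varepsilon^2)$ with no forecast at all.

(c) Its output yields all eigenvalues, all effective resistances between points, the spectral embedding, and approximately optimal normalized cuts (Theorem 3.10).

(d) Its memory is optimal up to logarithmic factors for all $\Gamma\ge3$ and all sufficiently small $\varepsilon\ge m^{-1/2}$ (Theorem 5.1).

The main idea is a way to sample edges exactly from a graph whose weights are fixed only after the stream ends. The features of each point compete in random races, and the first two finishers form an edge. We store very little of each race. The triangle inequality for effective resistance shows that any feature able to overturn an important result is among those stored.

## II. Background

Vectors are boldface, $\mathbf e_a$ is a standard basis vector, and $\mathbf e_{ab}=\mathbf e_a-\mathbf e_b$. We write $\circ$ for the entrywise product, $G^+$ for the pseudoinverse, and $\preceq$ for the positive semidefinite order.

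### A. Spectral Clustering

Let $Y=[\mathbf y_1,\dots,\mathbf y_n]\in\mathbf R^{m\times n}$ have nonnegative unit columns. Put $\mathbf s=\sum_i\mathbf y_i$ and $S=diag(\mathbf s)$. Features with $s_a=0$ are ignored. As in [21], the affinity matrix is $W=Y^\top Y$ and the degrees are $d_i=\langle\mathbf y_i,\mathbf s\rangle$. With $D=diag(d_i)$, the Laplacians are
$$L=D-W,\qquad L_{sym}=D^{-1/2}LD^{-1/2}.$$
The eigenvalues of $L_{sym}$ are $0=\lambda_1\le\dots\le\lambda_n\le1$.

For a vertex set $C$, let $\phi(C)=\mathrm{cut}(C)/\mathrm{vol}(C)\le1$, where the volume is the sum of the degrees. The *normalized cut* of a partition $C_1,\dots,C_k$ is $\sum_j\phi(C_j)$. We charge an empty part the largest possible value, $\phi(\emptyset)=1$. For $k\le n$, empty parts can be filled by splitting other parts, which at most doubles the value.

### B. Electrical Networks

Consider a network of conductances with Laplacian $G$. The *energy* of a demand vector $\mathbf z$ is the least value of $\sum_e(\text{flow on }e)^2/(\text{conductance of }e)$ over flows with net outflow $\mathbf z$. It equals $\mathbf z^\top G^+\mathbf z$ if such a flow exists, and is infinite otherwise. The energy of $\mathbf e_{ab}$ is the *effective resistance* between $a$ and $b$. We use three classical facts [16].

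- **(E1)** Adding edges or raising conductances never increases an energy.
- **(E2)** Effective resistance satisfies the triangle inequality.
- **(E3)** Minimizing $\mathbf x^\top G\mathbf x$ over the coordinates outside a vertex set gives the quadratic form of a Laplacian on that set, the *Schur complement*. It preserves the energy of every demand supported on the set.

We also use the following case of the matrix Bernstein inequality.

*Theorem 2.1:* [Tropp [20]] Let $X_1,X_2,\dots$ be finitely many independent positive semidefinite $m\times m$ matrices with $\|X_i\|\le\rho$ and $\sum_i\mathbb EX_i\preceq I$. For $0<\delta\le1$,
$$\Pr\Big[\big\|\textstyle\sum_i(X_i-\mathbb EX_i)\big\|>\delta\Big]\le2m\,e^{-\delta^2/(3\rho)}.$$

A Poisson variable is a limit of sums of Bernoulli variables. The bound therefore also holds when fixed matrices of norm at most $\rho$ are taken with independent Poisson multiplicities.

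## III. Streaming Spectral Sparsification Algorithm

There are two tasks. We must 1) reduce the $n\times n$ Laplacian to a small object without losing relative accuracy, and 2) sample from that object although its weights depend on the future.

The stream is arbitrary but does not depend on our random choices. Nonzero entries of the points lie in $[1/U,1]$, and upper bounds on $n$ and $U$ are known. Let $0<\varepsilon\le1/10$ and $\Lambda=\log_2(nmU/\varepsilon)$. The notation $\tilde O$ hides powers of $\Lambda$.

The algorithm receives a *forecast* $\bar{\mathbf s}\in[1/U,1]^m$ and a *drift bound* $\Gamma$ such that, over the features that occur,
$$\max_a\,(s_a/\bar s_a)\le\Gamma\,\min_a\,(s_a/\bar s_a).\tag{1}$$
The choice $\bar{\mathbf s}=\mathbf 1$, $\Gamma=nU$ is valid for every stream. We may thus assume that $\Gamma$ is a power of two and is at most $2nU$.

### A. Normalized Laplacian Construction

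**Feature Graph.** Join point $i$ to feature $a$ with conductance $s_ay_{ia}$. In this bipartite network, point $i$ has degree $d_i$ and feature $a$ has degree $s_a^2$. For a nonzero vector $\mathbf v\ge0$ define
$$\Phi(\mathbf v)=diag(\mathbf v)-\frac{\mathbf v\mathbf v^\top}{\|\mathbf v\|_1},\qquad\text{so that}\qquad\mathbf x^\top\Phi(\mathbf v)\mathbf x=\min_{z\in\mathbf R}\sum_av_a(x_a-z)^2.$$
The Schur complement on the features is $F=\sum_i\Phi(\mathbf s\circ\mathbf y_i)$.

*Lemma 3.1:* The Schur complement on the points is $L$. Moreover, with $B=YD^{-1/2}$,
$$L_{sym}=I-B^\top B,\qquad S^{-1}FS^{-1}=I-BB^\top.$$

*Proof:* Eliminating the features subtracts $\sum_a(s_ay_{ia})(s_ay_{ja})/s_a^2=W_{ij}$ from entry $(i,j)$ of $D$. The last identity follows from $F=S^2-SYD^{-1}Y^\top S$. ■

Our goal is therefore a multiplicative approximation of the $m\times m$ matrix $F$.

**Deferred Weights.** Put $\mathbf u_i=\bar{\mathbf s}\circ\mathbf y_i$. Its nonzero entries lie in $[U^{-2},1]$. For a positive *boost vector* $\mathbf g$, consider the bipartite network on the first $t$ points with conductances $g_au_{ia}$. Its Schur complement on the features is the Laplacian
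$$F_t(\mathbf g)=\sum_{i\le t}\Phi(\mathbf g\circ\mathbf u_i),\quad\text{with edge weights}\quad w_{ab}=\sum_{i\le t}\frac{g_au_{ia}\,g_bu_{ib}}{\langle\mathbf g,\mathbf u_i\rangle}.\tag{2}$$
The map $\mathbf g\mapsto F_t(\mathbf g)$ is monotone in the order $\preceq$ and homogeneous of degree one.

Let $c^*=\min_as_a/\bar s_a$ and $g^*_a=s_a/(c^*\bar s_a)$, with $g_a^*=1$ for features that never occur. Then $\mathbf g^*\in[1,\Gamma]^m$ and $F=c^*F_n(\mathbf g^*)$. The vector $\mathbf g^*$ is known only at the end.

For $\mathbf g\in[1,\Gamma]^m$, every nonzero weight in (2) is at least $U^{-4}/(m\Gamma)$. The nonzero eigenvalues of $F_t(\mathbf g)$ therefore lie in $[U^{-4}/(m^3\Gamma),\,n\Gamma]$. Set $\gamma_j=n\Gamma2^{-j}$, and choose $J=O(\Lambda)$ so that $\gamma_J$ is below this interval. Let $\kappa=C_0\Lambda/\varepsilon^2$ for a large constant $C_0$.

The letters $\alpha,\beta$ always denote powers of two in $[1,\Gamma]$. For features $c\ne b$, the *test vector* $(c,\alpha;b,\beta)$ has $g_c=\alpha$, $g_b=\beta$ and all other entries 1. We write $R_t(c,\alpha;b,\beta)$ for the resistance between $c$ and $b$ in $F_t$ at this test vector.

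### B. Streaming Sketch Construction

**Races.** For each point $i$ and each *color* $j\in\{1,\dots,J\}$, take a unit-rate Poisson process on $(0,\infty)$. Each of its points $h$ starts a *race*, in which feature $a$ ticks as a Poisson process of rate $u_{ia}/h$. All these processes are independent. Under a boost vector $\mathbf g$, the tick times of feature $a$ are divided by $g_a$.

*Lemma 3.2:* Fix $t$, $\mathbf g$, a color, and thresholds $\theta_{ab}>0$. For each pair $\{a,b\}$ of distinct features, count the races of the first $t$ points whose two earliest boosted ticks belong to $a$ and $b$ and occur by time $\theta_{ab}$. These counts $N_{ab}$ are independent Poisson variables with means $2\theta_{ab}w_{ab}$.

*Proof:* The pairs correspond to disjoint sets of outcomes of a marked Poisson process, so the counts are independent and Poisson. Fix a point $i$ and let $d=\langle\mathbf g,\mathbf u_i\rangle$. The boosted ticks of a race have total rate $d/h$. Their owners are independent of each other and of the times, and equal $a$ with probability $g_au_{ia}/d$.

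The second tick occurs at time $h\xi/d$, where $\xi$ has density $xe^{-x}$. The expected number of races in which it occurs by time $\theta$ is
$$\int_0^\infty\Pr[h\le\theta d/\xi]\,dh=\theta d\,\mathbb E[1/\xi]=\theta d.$$
Multiply by $2g_au_{ia}g_bu_{ib}/d^2$ and sum over $i$. ■

**Records.** In an unboosted race, let $\tau_a$ be the first tick of feature $a$, and let $\tau^*$ be the second tick overall. The *record* of $a$ consists of $a$, its first two ticks, and the name and color of the race. The record is *early* if $\tau_a\le\Gamma\tau^*$.

Two distinct features $c,b$ in a race of a point $i\le t$ form a *$K$-visible pair at time $t$* if both records are early and, for some $\alpha,\beta$,
$$\max\{\tau_c/\alpha,\ \tau_b/\beta\}\le K\,R_t(c,\alpha;b,\beta).\tag{3}$$
By (E1), a pair that stops being $K$-visible never becomes so again. Algorithm StrmSparsify stores the records of visible pairs, estimating the resistances from the sketch itself.

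**Live Races.** The path through point $i$ shows that the resistance in (3) is at most $1/(\alpha u_{ic})+1/(\beta u_{ib})$. Call a race of point $i$ *live* if, for some $\alpha,\beta$ and some $c\neq b$ in the support of $\mathbf u_i$, (3) holds with $K=192\kappa$ and with this bound in place of the resistance. Only live races can contain $192\kappa$-visible pairs.

---

**Algorithm 1: StrmSparsify**

**Input:** Data stream, forecast $\bar{\mathbf s}$, drift bound $\Gamma$, accuracy $\varepsilon$
**Output:** The sum $\mathbf s$ and a sparse Laplacian $\tilde F$

1. Start with $\mathbf s=\mathbf 0$ and an empty set $\mathcal R$ of records.
2. **for** each arriving point $\mathbf y_t$ **do**
   - $\mathbf s\leftarrow\mathbf s+\mathbf y_t$.
   - For a test vector $\mathbf g=(c,\alpha;b,\beta)$, let $\hat R(\mathbf g)$ be the resistance between $c$ and $b$ in $\text{Decode}(\mathcal R,\mathbf g)+\Phi(\mathbf g\circ\mathbf u_t)$. Recompute it whenever it is needed.
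   - The *candidates* are the records in $\mathcal R$ and the early records of the live races of $\mathbf y_t$.
   - Let $\mathcal R'$ contain both records of each pair of candidates $c\neq b$ from one race with $\max\{\tau_c/\alpha,\tau_b/\beta\}\le96\kappa\,\hat R(c,\alpha;b,\beta)$ for some $\alpha,\beta$.
   - $\mathcal R\leftarrow\mathcal R'$.
3. **return** $\mathbf s$ and $\tilde F=c^*\cdot\text{Decode}(\mathcal R,\mathbf g^*)$.

---

**Algorithm 2: Decode**

**Input:** Records $\mathcal R$ and a boost vector $\mathbf g\in[1,\Gamma]^m$
**Output:** An approximation of $F_t(\mathbf g)$

1. $\tilde F_0\leftarrow0$.
2. **for** $j=1,\dots,J$ **do**
   - Let $\theta_{ab}$ be the least power of two that is at least $3\kappa\,\mathbf e_{ab}^\top(\tilde F_{j-1}+\gamma_{j-1}I)^{-1}\mathbf e_{ab}$. Compute it only when it is needed.
   - Let $N_{ab}$ count the races of color $j$ whose two earliest *stored* boosted ticks belong to $a$ and $b$ and occur by time $\theta_{ab}$.
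   - $\tilde F_j\leftarrow\sum_{a<b}\frac{N_{ab}}{2\theta_{ab}}\mathbf e_{ab}\mathbf e_{ab}^\top$.
3. **return** $\tilde F_J$.

---

We record two estimates for later use. Put $A=\alpha u_{ic}$ and $A'=\beta u_{ib}$, both positive. For one color, the expected number of races of point $i$ with $\max\{\tau_c/\alpha,\tau_b/\beta\}\le\theta$ is at most
$$\int_0^\infty\min\Big\{1,\frac{\theta A}h\Big\}\min\Big\{1,\frac{\theta A'}h\Big\}dh=\theta\min\{A,A'\}\Big(2+\Big|\ln\frac A{A'}\Big|\Big)=O(\Lambda)\,\theta\min\{A,A'\}.\tag{4}$$

Next, write $\tau_a=h\xi_a/u_{ia}$ and $\tau^*=h\xi^*/\|\mathbf u_i\|_1$. The $\xi_a$ are independent standard exponential variables, and $\xi^*$ has density $xe^{-x}$. Call a race *regular* if $\xi^*\le\ell$ and every $\xi_a$ lies in $[2^{-\ell},\ell]$.

*Lemma 3.3:* There are $\ell=O(\Lambda)$ and $H=2^{O(\Lambda)}$ such that, with probability at least $1-1/(3n)$, every live race is regular and has $h\le H$.

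*Proof:* A live race has two ticks by time $t_0=384\kappa\Gamma U^2$. Given $h$, this has probability at most $(t_0m/h)^2$. The expected number of live races with $h>H$ is thus at most $nJ(t_0m)^2/H$. The expected number of irregular races with $h\le H$ is $nJH\cdot O(m2^{-\ell})$. Choose $H$ and then $\ell$. ■

### C. Computational Complexity

We optimize memory only, and bound it in the next subsection. The expected time per point is polynomial in $m$, $\Lambda$ and $1/\varepsilon$. Indeed, by (4), each of the $O(m^2\Lambda^2)$ test vectors accounts for $O(\kappa\Lambda)$ live races per point and color, in expectation. These races can be drawn one at a time by rejection from the integrand in (4), discarding any race that also qualifies for an earlier test vector. A race occupies $O(m)$ words. The linear systems are sparse and can be solved by conjugate gradients with $O(m)$ extra words.

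For the memory bound, words of $O(\Lambda)$ bits suffice. Resistances are needed only up to constant factors. Every comparison that must be exact is between two scaled ticks, or between a scaled tick and a power of two. The logarithm of each such ratio has bounded density, and among races with $h\le H$ there are $2^{O(\Lambda)}$ relevant comparisons in expectation. With high probability, rounding changes none of them.

### D. Theoretical Analysis

The *ideal decoder* is Algorithm Decode run on all ticks of all races of the first $t$ points. We show that it is accurate, that the sketch reproduces it exactly, and that the sketch is small.

*Lemma 3.4:* Fix $t$ and $\mathbf g\in[1,\Gamma]^m$. Let $G=F_t(\mathbf g)$, with resistances $R_{ab}$. With probability at least $1-2mJe^{-\varepsilon^2\kappa/6}$, the ideal decoder uses thresholds $\theta_{ab}\le12\kappa R_{ab}$ in every round, and $(1-\varepsilon)G\preceq\tilde F_J\preceq(1+\varepsilon)G$.

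*Proof:* Let $G_j=G+\gamma_jI$. We maintain $\frac12G_j\preceq\tilde F_j+\gamma_jI\preceq\frac32G_j$, which holds for $j=0$. If it holds for $j-1$, then $\frac12G_j\preceq\tilde F_{j-1}+\gamma_{j-1}I\preceq3G_j$. Hence in round $j$,
$$\kappa\,\mathbf e_{ab}^\top G_j^{-1}\mathbf e_{ab}\le\theta_{ab}\le12\kappa\,\mathbf e_{ab}^\top G_j^{-1}\mathbf e_{ab}\le12\kappa R_{ab}.$$
These thresholds are independent of color $j$. By Lemma 3.2, $\tilde F_j$ has conditional mean $G$. After multiplication by $G_j^{-1/2}$ on both sides, each counted race contributes a matrix of norm at most $1/(2\kappa)$. Theorem 2.1 gives
$$-\tfrac\varepsilon2G_j\preceq\tilde F_j-G\preceq\tfrac\varepsilon2G_j$$
except with probability $2me^{-\varepsilon^2\kappa/6}$. This completes the induction.

Finally, $G_J\preceq2G$ on the range of $G$. Also, $\tilde F_J$ vanishes on the kernel of $G$, since it uses only edges of $G$. ■

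**Exact Simulation.** The danger is a false count: two stored ticks may seem to be the earliest only because an earlier tick was discarded. The next proposition rules this out.

*Proposition 3.5:* Let $\mathcal R$ be a set of early records from the first $t$ points that contains both records of every $48\kappa$-visible pair at time $t$. If the conclusion of Lemma 3.4 holds for $(t,\mathbf g)$, then Decode$(\mathcal R,\mathbf g)$ has the same output as the ideal decoder.

*Proof:* We begin with an observation. Suppose that two early records $c,b$ of a race satisfy
$$\max\{\tau_c/g_c,\tau_b/g_b\}\le24\kappa R_{cb}.\tag{5}$$
Round $g_c,g_b$ down to powers of two $\alpha,\beta$. This at most doubles the left side, and (E1) gives $R_{cb}\le R_t(c,\alpha;b,\beta)$. So the pair is $48\kappa$-visible, and both records are stored.

Also, the owner $c$ of either of the two earliest boosted ticks of a race is early. Boosting only moves ticks earlier, so $\tau_c/g_c\le\tau^*$.

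By induction on the rounds, both decoders use the same thresholds. If the ideal decoder counts a race for $\{a,b\}$, then both records are early and satisfy (5). They are stored, and Decode counts the race too.

Conversely, suppose that Decode counts a race for $\{a,b\}$, with its second stored boosted tick at time $T\le\theta_{ab}$. Suppose for contradiction that an unstored boosted tick precedes $T$. Take the earliest one, and let $c$ be its owner. The record of $c$ is not stored, since otherwise two stored ticks of $c$ would precede $T$. At most one boosted tick precedes the chosen one, so $c$ is early.

By (E2), after exchanging $a$ and $b$ if necessary, $R_{cb}\ge R_{ab}/2$. Thus
$$\max\{\tau_c/g_c,\tau_b/g_b\}\le T\le12\kappa R_{ab}\le24\kappa R_{cb}.$$
By (5), the record of $c$ is stored, a contradiction. Hence the ideal decoder counts the race for $\{a,b\}$. ■

**Size of the Sketch.** Fix $t$, a color, and $K=192\kappa$. Let $Z$ be the number of records that belong to $K$-visible pairs of regular races.

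*Proposition 3.6:* $\mathbb EZ=O(Km^2\Lambda^3)$.

*Proof:* Fix a test vector $(c,\alpha;b,\beta)$. The paths from $c$ to $b$ through different points are parallel, so
$$\frac1{R_t(c,\alpha;b,\beta)}\ge\frac12\sum_{i\le t}\min\{\alpha u_{ic},\beta u_{ib}\}.$$
Sum (4) over $i$ with $\theta=KR_t(c,\alpha;b,\beta)$. The expected number of races satisfying (3) is $O(K\Lambda)$. There are $O(m^2\Lambda^2)$ test vectors. ■

The bound in terms of drift is more delicate. Boosting can multiply the number of relevant races by $\Gamma$, and a race can have about $\Gamma$ early records, which suggests $m\Gamma^2$ records. The two losses cannot occur together. When points are spread over many features, boosting a feature also lowers its resistance.

Write $\mathcal E(\mathbf z)$ for the energy of $\mathbf z$ in $F_t(\mathbf 1)$. Write $\mathcal E_{b,\beta}(\mathbf z)\le\mathcal E(\mathbf z)$ for its energy when only feature $b$ is boosted, by $\beta$. The square roots of these energies obey the triangle inequality.

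*Lemma 3.7:* Let $1\le\rho\le\beta$. For $i$ in a subset of $\{1,\dots,t\}$, let $\mathbf v_i$ be nonzero with $\mathbf 0\le\mathbf v_i\le\mathbf u_i$. Suppose that every entry of $\mathbf p_i=\mathbf v_i/\|\mathbf v_i\|_1$ is at most $1/\rho$. Then
$$\sum_{i,b}v_{ib}\,\mathcal E_{b,\beta}(\mathbf e_b-\mathbf p_i)\le10m/\rho.$$

*Proof:* By (E1), we may work in the smaller network with conductances $v_{ib}$, omitting isolated features. Put $\sigma_b=\sum_iv_{ib}$ and $\mathbf q_b=\sum_iv_{ib}\mathbf p_i/\sigma_b$.

We route $\mathbf e_b-\mathbf q_b$ in two steps. First send $v_{ib}/\sigma_b$ from $b$ to each point $i$. With $b$ boosted, this costs $1/(\beta\sigma_b)$. Then let each point distribute its share according to $\mathbf p_i$. This costs at most
$$\sum_i\frac{v_{ib}^2}{\sigma_b^2\|\mathbf v_i\|_1}\le\frac1{\rho\sigma_b}.$$
So $\mathcal E_{b,\beta}(\mathbf e_b-\mathbf q_b)\le4/(\rho\sigma_b)$, and therefore
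$$\sum_{i,b}v_{ib}\,\mathcal E_{b,\beta}(\mathbf e_b-\mathbf q_b)\le4m/\rho.\tag{6}$$

Next let $\Sigma=diag(\sigma_b)$ and $A=\sum_i\mathbf v_i\mathbf v_i^\top/\|\mathbf v_i\|_1$. The unboosted smaller network has Schur complement $\Sigma-A$, so $M=\Sigma^{-1/2}A\Sigma^{-1/2}$ satisfies $0\preceq M\preceq I$. Since $\mathbf q_b=A\mathbf e_b/\sigma_b$,
$$\sum_{i,b}v_{ib}(\mathbf q_b-\mathbf p_i)(\mathbf q_b-\mathbf p_i)^\top=A-A\Sigma^{-1}A.$$
Each demand with $v_{ib}>0$ sums to zero and is supported in one component. Consequently,
$$\sum_{i,b}v_{ib}\,\mathcal E(\mathbf q_b-\mathbf p_i)\le\mathrm{tr}\big((I-M)^+(M-M^2)\big)\le\mathrm{tr}\,M=\sum_{i,b}\frac{v_{ib}p_{ib}}{\sigma_b}\le\frac m\rho.\tag{7}$$
The sum in the lemma is at most twice the sum of (6) and (7). ■

*Proposition 3.8:* $\mathbb EZ=O(Km\Gamma\Lambda^4)$.

*Proof:* Consider the record of $c$ in a regular race of point $i$, and suppose that it satisfies (3) with $b,\alpha,\beta$. Let $\omega$ be the least power of two with
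$$\xi_c\le\Gamma\omega u_{ic}\quad\text{and}\quad\xi_b\le\beta\omega u_{ib}.$$
By regularity, $\omega$ ranges over a fixed set of $O(\Lambda)$ values. Minimality of $\omega$, (3) and (E1) give
$$h\omega/2\le\max\{\tau_c/\Gamma,\tau_b/\beta\}\le K\,\mathcal E_{b,\beta}(\mathbf e_{cb}).$$
Since the record is early, we also have $\xi_c\le\Gamma\ell u_{ic}/\|\mathbf u_i\|_1$.

Fix one of the $O(\Lambda^2)$ pairs $(\omega,\beta)$. The two conditions on $\xi_c$ hold with probability at most
$$f_{ic}=\min\{1,\ \Gamma\omega u_{ic},\ \Gamma\ell u_{ic}/\|\mathbf u_i\|_1\}.$$
Integrate over $h$, using that $\xi_c$ is independent of the other $\xi_b$. The expected number of records for this $(\omega,\beta)$ is at most
$$\frac{2K}\omega\sum_{i,c}f_{ic}\ \mathbb E\max\big\{\mathcal E_{b,\beta}(\mathbf e_{cb}):b\ne c,\ \xi_b\le\beta\omega u_{ib}\big\}.\tag{8}$$
Here $b,c$ range over the support of $\mathbf u_i$, and an empty maximum is zero.

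Define the truncated weights $v_{ib}=\min\{u_{ib},1/(\beta\omega)\}$. Put $\mathbf p_i=\mathbf v_i/\|\mathbf v_i\|_1$ and $\bar{\mathbf p}_i=\mathbf u_i/\|\mathbf u_i\|_1$. Feature $b$ enters the maximum with probability at most $\beta\omega v_{ib}$. Splitting $\mathbf e_{cb}$ at $\bar{\mathbf p}_i$ and $\mathbf p_i$, the expected maximum is at most
$$3\,\mathcal E(\mathbf e_c-\bar{\mathbf p}_i)+3\,\mathcal E(\bar{\mathbf p}_i-\mathbf p_i)+3\beta\omega\sum_bv_{ib}\,\mathcal E_{b,\beta}(\mathbf e_b-\mathbf p_i).\tag{9}$$
Let $f_i=\sum_cf_{ic}$. Since $\beta\le\Gamma$,
$$f_i\le\Gamma\omega\|\mathbf v_i\|_1\quad\text{and}\quad f_i\le\Gamma\ell.\tag{10}$$
We bound the contribution of each term of (9) to (8).

For the first term, the identity $F_t(\mathbf 1)=\sum_{i,c}u_{ic}(\mathbf e_c-\bar{\mathbf p}_i)(\mathbf e_c-\bar{\mathbf p}_i)^\top$ gives
$$\sum_{i,c}u_{ic}\,\mathcal E(\mathbf e_c-\bar{\mathbf p}_i)=\mathrm{rank}\,F_t(\mathbf 1)\le m.\tag{11}$$
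As $f_{ic}\le\Gamma\omega u_{ic}$, the contribution is at most $6K\Gamma m$.

For the second term, convexity gives $\|\mathbf v_i\|_1\,\mathcal E(\bar{\mathbf p}_i-\mathbf p_i)\le\sum_cv_{ic}\,\mathcal E(\mathbf e_c-\bar{\mathbf p}_i)$. By (10) and (11), the contribution is again at most $6K\Gamma m$.

For the third term, let $\rho_i$ be the largest power of two not exceeding $\max\{1,\min\{\beta\omega\|\mathbf v_i\|_1,\beta\}\}$. Then $1\le\rho_i\le\beta$, and the entries of $\mathbf p_i$ are at most $1/\rho_i$. By (10), $\beta f_i\le2\Gamma\ell\rho_i$. The contribution is therefore at most
$$12K\Gamma\ell\sum_i\rho_i\sum_bv_{ib}\,\mathcal E_{b,\beta}(\mathbf e_b-\mathbf p_i).$$
Group the points by the $O(\Lambda)$ values of $\rho_i$ and apply Lemma 3.7 to each group. The result is $O(K\Gamma m\Lambda^2)$. Summing over $(\omega,\beta)$ finishes the proof. ■

**Putting it all Together.** We can now prove the main theorem.

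*Theorem 3.9:* On every stream satisfying (1), with probability at least $1-1/n$, Algorithm StrmSparsify uses
$$O\big(m\min\{m,\Gamma\}\,\varepsilon^{-2}\Lambda^6\big)$$
words and returns a Laplacian $\tilde F$ with $O(m\Lambda/\varepsilon^2)$ edges such that
$$(1-\varepsilon)F\preceq\tilde F\preceq(1+\varepsilon)F.\tag{12}$$

*Proof:* By a union bound, the conclusion of Lemma 3.4 holds for $(n,\mathbf g^*)$ and for all times and test vectors, except with probability $1/(6n)$. None of these inputs depends on the races.

We claim that after step $t$, the set $\mathcal R$ contains both records of every $48\kappa$-visible pair, and contains only records of $192\kappa$-visible pairs. This is trivial for $t=0$. Assume it for $t-1$. Proposition 3.5 shows that in step $t$ every estimate $\hat R$ is within a factor 2 of the true resistance $R_t$. A pair that is $48\kappa$-visible at time $t$ either belongs to a live race of $\mathbf y_t$ or was $48\kappa$-visible at time $t-1$. Its records are thus candidates, and they pass the test. Conversely, every pair that passes is $192\kappa$-visible. This proves the claim, and Proposition 3.5 for $(n,\mathbf g^*)$ gives (12).

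Given its thresholds, the last round of the ideal decoder counts a Poisson number of races, with mean at most $24\kappa\sum_{a<b}w_{ab}R_{ab}\le24\kappa m$. This bounds the number of edges, except with probability $1/(6n)$.

By Lemma 3.3, all stored records come from regular races. For each time and color, $Z$ is a sum over a Poisson process of terms in $[0,m]$, so $\mathbb Ee^{Z/m}\le e^{2\mathbb EZ/m}$. Hence $Z\le2\mathbb EZ+O(m\Lambda)$ for all times and colors, except with probability $1/(3n)$. Propositions 3.6 and 3.8, summed over the $J$ colors, give the memory bound. ■

The law of the ideal decoder's output does not depend on the arrival order. Up to the failure probability, the same is therefore true of $\tilde F$.

### E. From the Sketch to the Clusters

Let $\mathcal F=S^{-1}FS^{-1}$ and $\tilde{\mathcal F}=S^{-1}\tilde FS^{-1}$. Let $\boldsymbol\pi_i=(\mathbf s\circ\mathbf y_i)/d_i$, a probability vector on the features. In the feature graph, we give feature $a$ volume $s_a^2$. Everything below that concerns a particular point is computed from that point and the summary alone.

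*Theorem 3.10:* Suppose that (12) holds.

1. *Eigenvalues.* For $j\le\min\{m,n\}$, the $j$th smallest eigenvalue of $\tilde{\mathcal F}$ lies in $[(1-\varepsilon)\lambda_j,(1+\varepsilon)\lambda_j]$. All other $\lambda_j$ equal 1.

2. *The whole Laplacian.* For every $\mathbf z$ in the range of $L$, with $\mathbf x=\sum_iz_i\boldsymbol\pi_i$, the number $\sum_iz_i^2/d_i+\mathbf x^\top\tilde F^+\mathbf x$ is within a factor $1\pm2\varepsilon$ of $\mathbf z^\top L^+\mathbf z$. This includes the resistance between any two points.

3. *Embedding.* Let $k<\min\{m,n\}$, and let $\tilde Q$ hold the lowest $k$ eigenvectors of $\tilde{\mathcal F}$. Let $\tilde V$ have rows $\mathbf y_i^\top\tilde Q/\sqrt{d_i}$. Every nonzero vector in the column span of $\tilde V$ has Rayleigh quotient at most $\frac{1+\varepsilon}{1-\varepsilon}\lambda_k$ for $L_{sym}$. If $\lambda_{k+1}>2\lambda_k$, the largest principal angle between this span and the lowest $k$-dimensional eigenspace of $L_{sym}$ is at most $3\varepsilon\sqrt{\lambda_k/\lambda_{k+1}}$.

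4. *Normalized cut.* For any $k$, let $T_1,\dots,T_k$ be a $\psi$-approximate normalized cut of $\tilde F$, with $T_1$ of largest volume. Give point $i$ the label $j$ if $\boldsymbol\pi_i(T_j)>1/2$, and the label 1 if there is no such $j$. The result is an $80\psi$-approximate normalized cut of $W$.

*Proof:* 1) By Lemma 3.1, $I-\mathcal F$ and $I-L_{sym}$ have the same nonzero eigenvalues. Apply (12) and the min-max principle.

2) By (E3), $\mathbf z^\top L^+\mathbf z$ is the energy of $\mathbf z$ in the bipartite network. Block elimination of the points shows that this energy equals $\sum_iz_i^2/d_i+\mathbf x^\top F^+\mathbf x$. Now use (12).

3) We have $\tilde V=B^\top\tilde Q$. A unit vector $\mathbf x$ in the span of $\tilde Q$ satisfies $\mathbf x^\top\mathcal F\mathbf x\le\frac{1+\varepsilon}{1-\varepsilon}\lambda_k$. With $M=BB^\top$, the Rayleigh quotient of $B^\top\mathbf x$ is
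$$1-\frac{\mathbf x^\top M^2\mathbf x}{\mathbf x^\top M\mathbf x}\le1-\mathbf x^\top M\mathbf x=\mathbf x^\top\mathcal F\mathbf x.$$

For the angle, write $\mathcal F-\tilde{\mathcal F}=\mathcal F^{1/2}E\mathcal F^{1/2}$ with $\|E\|\le\varepsilon$. Let $Q$ hold the eigenvectors of $\mathcal F$ after the $k$th. Let $\Delta,\tilde\Delta$ be the diagonal eigenvalue matrices of $Q,\tilde Q$, and put $X=Q^\top\tilde Q$. Then
$$\Delta X-X\tilde\Delta=\Delta^{1/2}Q^\top E\mathcal F^{1/2}\tilde Q.$$
Multiplying by $\Delta^{-1}$ gives $\|X\|\le0.55\|X\|+1.11\,\varepsilon\sqrt{\lambda_k/\lambda_{k+1}}$. So the largest angle in feature space has tangent at most $3\varepsilon\sqrt{\lambda_k/\lambda_{k+1}}$. Applying $B^\top$ does not increase this tangent, because the lowest eigenspace of $\mathcal F$ is the top singular space of $B$.

4) We show that the labeling rule multiplies the normalized cut by at most 8 in passing from $F$ to $W$. Let $q_{ij}=\boldsymbol\pi_i(T_j)$, and let $\phi_j=\phi(T_j)$ in $F$. Then
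$$\mathrm{cut}(T_j)=\sum_id_iq_{ij}(1-q_{ij}),\qquad\mathrm{vol}(T_j)=\sum_id_iq_{ij}.$$
Put $C_j=\{i:q_{ij}>1/2\}$. The bipartite cut around $C_j\cup T_j$ has weight $\sum_id_i\min\{q_{ij},1-q_{ij}\}\le2\,\mathrm{cut}(T_j)$. This weight bounds $|\mathrm{vol}(C_j)-\mathrm{vol}(T_j)|$, and by (E3) it also bounds $\mathrm{cut}(C_j)$. So $\phi(C_j)\le4\phi_j$ when $\phi_j\le1/4$, and the same inequality is trivial otherwise.

Now add the remaining points to $C_1$. Its cut becomes at most $\sum_{j>1}\mathrm{cut}(C_j)\le2\,\mathrm{vol}(T_1)\sum_{j>1}\phi_j$. Its volume is at least $\mathrm{vol}(T_1)/2$ unless $\phi_1>1/4$. In either case $\phi(C_1)\le4\sum_j\phi_j$, which gives the factor 8.

The same argument with points and features exchanged shows that the optimum of $F$ is at most 8 times that of $W$. The total ratio is at most $64\psi(1+\varepsilon)/(1-\varepsilon)\le80\psi$. ■

## IV. Discussions

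We now compare the result with the closest earlier work and identify the ideas we have borrowed.

**Streaming Spectral Clustering.** The problem, the centroid formula for the degrees, and the use of $YD^{-1/2}$ in a stream come from Yoo *et al.* [21]. Their assumption of a stable centroid suggested condition (1). Their theorem bounds an additive error against the stream rescaled by frozen degrees, and assumes distinct eigenvalues. Theorem 3.9 concerns the true degrees and has relative error. Drift affects only its memory.

**Coresets and Kernel Graph Sparsifiers.** Jiang *et al.* [7] and Jourdan *et al.* [8] accelerate spectral clustering through coresets for weighted kernel $k$-means. That reduction takes the degrees, or estimates of them, as input. Its objective is the normalized cut plus an offset that can be much larger than the cut. Bakshi *et al.* [2] and Macgregor and Sun [17] sparsify kernel graphs quickly, but keep all $n$ vertices.

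**Graph and Similarity Streams.** Streaming sparsifiers for graphs and hypergraphs [4], [9], [10] are told the weight of each update. Applied to the feature graph, they cover the case $\Gamma=1$, and hence the two-pass problem. With the forecast in place of $\mathbf s$, they approximate $F$ only within a factor $\Gamma$. Liu and Zhang [15] and Zhang [22] study similarity graphs defined by point streams, including cosine similarity, but estimate scalar statistics of the degrees. We know of no earlier one-pass multiplicative approximation of the cosine Laplacian whose memory is polylogarithmic in $n$.

**Borrowed Techniques.** The bipartite view of documents and words is that of Dhillon [5]. Sampling by effective resistance is due to Spielman and Srivastava [19]. The chain of regularized matrices in Decode follows [9], [12], and pruning a sample with its own resistance estimates follows [10]. Kyng and Sachdeva [11] sample the Schur complement of a star with known weights. Coordinating samples by exponential clocks goes back at least to Cohen [3]. The angle bound in Theorem 3.10 is a standard relative perturbation argument [13]. The last step of our lower bound is a Gap-Hamming argument in the style of [1], [6]. The new ingredients are exact sampling under deferred weights (Proposition 3.5), the two size bounds, and the encoding of Gap-Hamming in the degree normalization.

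**Scope.** The upper bound does not use unit norms, so it applies to any kernel given by a nonnegative $m$-dimensional feature map of bounded precision. It does not cover signed features, such as the random Fourier features used for the Gaussian kernel in [21].

## V. Optimality Analysis

The quadratic form of one point depends nonlinearly on the final weights of its features. We use this to hide about $\min\{m,\Gamma\}/\varepsilon^2$ bits behind each of $\Omega(m)$ features.

*Theorem 5.1:* There is a constant $\varepsilon_0>0$ such that the following holds for all $\Gamma\ge3$ and $m^{-1/2}\le\varepsilon\le\varepsilon_0$. Suppose that a randomized one-pass algorithm estimates $\lambda_2$ within a factor $1\pm\varepsilon$, with probability at least $2/3$, on every stream of nonnegative unit vectors that satisfies (1) with $\bar{\mathbf s}=\mathbf 1$ and has $n,U\le m^{O(1)}$. Then it uses $\Omega(m\min\{m,\Gamma\}/\varepsilon^2)$ bits.

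*Proof:* Take $\varepsilon_0=1/24000$. Let $p=\lfloor m/4\rfloor$ and $q=\min\{p,\lfloor\Gamma\rfloor-2\}$. Let $r$ be the largest odd integer at most $(\varepsilon_0/\varepsilon)^2$, so that $r\le m/4$. By taking the median of a constant number of copies, we may assume that the failure probability is at most $1/200$.

**The Prefix.** We use three disjoint sets of features: $\mathbf e_b$ for $b\le p$, $\mathbf e'_j$ for $j\le r$, and $\mathbf e_{(a,0)},\mathbf e_{(a,1)}$ for $a\le q$. Draw independent uniform strings $X_{b,a}\in\{0,1\}^r$. The stream begins with the $pr\le m^2$ unit vectors
$$\mathbf y_{b,j}=\nu\Big(\mathbf e_b+\mathbf e'_j+\frac1q\sum_a\mathbf e_{(a,X_{b,a}(j))}\Big),\qquad\nu=(2+1/q)^{-1/2}.$$
We show that most bits of the strings can be recovered from the memory state at this moment.

**The Continuations.** Fix $b$, $a$ and $Z\in\{0,1\}^r$, and write $X=X_{b,a}$. Define a vector $\mathbf v$ that equals 0 on $\mathbf e_b$, $1+q$ on $\mathbf e_{(a,1)}$, $1+Z_j$ on $\mathbf e'_j$, and 1 on the other features in use. With $N=m^5$, append $N$ copies of $\mathbf e_b$ and $\lceil N\|\mathbf v\|\rceil$ copies of $\mathbf v/\|\mathbf v\|$.

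Each coordinate of the final sum $\mathbf s$ is within a factor $1+O(m^{-3})$ of the corresponding coordinate of $\mathbf s'=N(\mathbf e_b+\mathbf v)$. The drift is therefore at most $q+2\le\Gamma$. By monotonicity and homogeneity of $F_n$, replacing $\mathbf s$ by $\mathbf s'$ throughout $S^{-1}F_n(\mathbf s)S^{-1}$ changes each eigenvalue by a factor $1\pm O(m^{-3})$.

After this replacement, the appended points contribute $cP$, where $c\ge1$ and $P$ is the projection orthogonal to $\mathbf e_b$ and $\mathbf v$. The prefix contributes a matrix $E\succeq0$ with $\|E\|\le pr/N\le m^{-3}$. Let $E_0$ be the compression of $E$ to the two-dimensional kernel of $P$. Its eigenvalues are 0 and some $\mu\le m^{-3}$.

Split a vector as $\mathbf z=\mathbf z_0+P\mathbf z$. For $\eta=2m^{-3}$,
$$\mathbf z^\top E\mathbf z\ge(1-\eta)\,\mathbf z_0^\top E\mathbf z_0-\eta^{-1}\|E\|\,\|P\mathbf z\|^2.$$
Thus $cP+E\succeq(1-\eta)E_0+P/2$. Together with the min-max principle, this places the second eigenvalue of $cP+E$ in $[(1-\eta)\mu,\mu]$.

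The kernel of $P$ corresponds to merging all features other than $b$ into one vertex. The two vertices have volumes $N^2$ and $N^2\|\mathbf v\|^2$. They are joined only through the points $\mathbf y_{b,j}$, each of which places conductances $\nu N$ and $\nu N(2+X_j+Z_j)$ in series. Hence
$$\mu=\frac\nu N\big(1+\|\mathbf v\|^{-2}\big)\Psi(Z),\qquad\Psi(Z)=\sum_j\frac{2+X_j+Z_j}{3+X_j+Z_j}=\sum_j\Big(\frac23+\frac{X_j+Z_j}{12}-\frac{X_jZ_j}{30}\Big).$$
A successful estimate of $\lambda_2$ therefore gives $\Psi(Z)$ within $2\varepsilon r$.

**Decoding.** Put $\mathbf x=2X-\mathbf 1$ and $\boldsymbol\zeta=2Z-\mathbf 1$. Then
$$\Psi(Z)-\Psi(\mathbf 1-Z)=\frac1{15}\sum_j\zeta_j-\frac1{60}\langle\mathbf x,\boldsymbol\zeta\rangle.$$
Running both continuations from the stored state gives $\langle\mathbf x,\boldsymbol\zeta\rangle$ within $240\varepsilon r\le\sqrt r/100$, except with probability $1/100$. Let $\chi(\boldsymbol\zeta)\in\{\pm1\}$ be the sign of this estimate.

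For uniform $\boldsymbol\zeta$, the inner product is an odd integer and takes each value with probability at most $1/\sqrt r$. Its absolute value is thus at most $\sqrt r/100$ with probability at most $2/100$. In expectation, $\chi$ differs from $\mathrm{sign}\langle\mathbf x,\boldsymbol\zeta\rangle$ on at most a $0.03$ fraction of the cube.

The $j$th degree-one Fourier coefficient of $\mathrm{sign}\langle\mathbf x,\boldsymbol\zeta\rangle$ is $x_j\,\mathbb E|\sum_i\zeta_i|/r$. By Khintchine's inequality, its magnitude is at least $1/\sqrt{2r}$. Guess $x_j$ to be the sign of the corresponding coefficient of $\chi$. By Parseval's identity, the expected number of wrong guesses is at most $2r\cdot4\cdot0.03<r/4$.

Doing this for every $(b,a)$ recovers $pqr$ uniform bits with expected error fraction below $1/4$. By Fano's inequality, the state has at least $(1-H_2(1/4))\,pqr$ bits, where $H_2$ is the binary entropy. This is $\Omega(m\min\{m,\Gamma\}/\varepsilon^2)$. ■

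## VI. Conclusion

For nonnegative data under cosine similarity, one pass preserves the normalized Laplacian to relative error, whatever the arrival order and however small its eigenvalues are. In the range of Theorem 5.1, the memory required is $\tilde\Theta(m\min\{m,\Gamma\}/\varepsilon^2)$. The cost of concept drift thus grows linearly with the drift until it reaches the dimension, and further drift costs only logarithmic factors. Two questions remain open: whether the update time can be made nearly linear in the size of a point, and whether a similar summary exists for signed vectors with nonnegative inner products.
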